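# Irrelevant Instruments and Exploration-free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy contextual bandit algorithm based on two-stage least squares attains logarithmic regret after a burn-in that grows with the horizon. We ask what happens without the burn-in. The algorithm's own actions can then cancel its first stage and keep strong instruments weak. With two arms and one covariate, it still learns almost surely, and we determine its regret exponent exactly. Regret is $T^{1/2+o(1)}$ under exact identification, and it is bounded once the number of *irrelevant* instruments passes an explicit threshold. In any dimension, under covariate diversity and a richness condition on the instruments, appending columns of random numbers gives logarithmic regret without changing the asymptotic variance.

## 1 Introduction

This paper studies an algorithm that can weaken its own instruments. Li, Luo and Zhang (2021), henceforth LLZ, consider contextual bandits with endogenous covariates. Their IV-Greedy algorithm fits one two-stage least squares (2SLS) regression for all arms and pulls the arm that looks best. Its regret is logarithmic, provided that it begins with a burn-in of $C\log T$ periods. Here $T$ is the horizon, and $C$ depends on unknown features of the environment. We ask what the algorithm does when the burn-in is dropped, and how the answer depends on the list of instruments.

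For ordinary least squares (OLS) with exogenous covariates, a burn-in is unnecessary when the covariates are diverse (Bastani, Bayati and Khosravi 2021). Each observation adds a positive semidefinite term to the design matrix, so information accumulates. In 2SLS, each observation adds a product of an instrument and a regressor, which can have either sign. Suppose a website first shows sports articles to its older readers and later to its younger readers. Each stretch of data may identify the coefficients, while the two first stages cancel in the pooled sample. We call this *first-stage cancellation*. A greedy rule can sustain it for a long time.

Our first result measures the cost exactly, for two arms, one covariate and an arbitrary list of instruments. The algorithm escapes almost surely. The time of its last mistake has tail $T^{-\kappa+o(1)}$, where $\kappa$ is the exit exponent of Brownian motion from an explicit quadratic cone. Under exact identification, $\kappa=1/2$.

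The exponent depends on instruments that play no role in conventional asymptotics. Call an instrument a *placebo* if it is an independent standard normal variable. In the simplest example, regret is polynomial when the number of placebos is below the ratio of the noise variance to the squared gap between the arms. It is bounded when the number is above that ratio. Adding too few placebos can be worse than adding none.

Our second result extends the remedy to any number of covariates. With two arms, diverse covariates and sufficiently rich instruments, enough placebos give regret $O(\log T)$. If their number grows slowly with time, the algorithm needs neither the horizon nor a tuning constant.

Our third result concerns $K$ arms and $p$ covariates. With $Kp$ placebos, the estimates converge to the truth on almost every path along which no arm is starved of data. No richness condition is needed.

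Our paper contributes to the literature on bandits with instruments. Existing guarantees use forced sampling or optimism (Kallus 2018; LLZ; Zhang, Chen and Singh 2022; Della Vecchia and Basu 2023). To our knowledge, ours is the first logarithmic bound for a purely greedy 2SLS rule. We also correct Proposition 2 of LLZ, which asserts that a covariance stabilization phase of constant length leads to non-convergence and linear regret. Theorem 1 below contradicts that statement. Their main theorems are unaffected, and our Lemma 1 is a version of their zig-zag induction.

The paper also relates to work on when greedy learning succeeds (Kannan et al. 2018; Slivkins, Xu and Zuo 2025) and when it remains incomplete (Lai and Robbins 1982; Kaji, Kandori and Yamamoto 2026). There, learning fails because the chosen actions are uninformative. In our example, each greedy policy is informative and only their mixture is not. That weak or numerous instruments pull 2SLS toward OLS is classical (Bekker 1994; Staiger and Stock 1997), and Bound, Jaeger and Baker (1995) demonstrated it with randomly generated instruments. Here that pull is useful. Our threshold is related to the square-root boundary phenomenon of Blackwell and Freedman (1964) and Breiman (1967).

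Section 2 gives the model, Section 3 illustrates cancellation, and Section 4 describes the algorithm. Section 5 states the results and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

In period $t$, an agent observes covariates $v_t\in\mathbb R^p$ and instruments $z_t\in\mathbb R^q$, pulls an arm $a_t\in\{1,\dots,K\}$, and receives

$$R_t=v_t^\top\alpha_{a_t}+\varepsilon_t=\tilde v_t^\top\alpha+\varepsilon_t .$$

Here $\alpha\in\mathbb R^{Kp}$ stacks the unknown vectors $\alpha_i$, and $\tilde v_t$ stacks the vectors $\mathbb I(a_t=i)v_t$. The noise may be correlated with $v_t$. Regret is

$$\mathsf{Regret}(T)=\sum_{t=1}^T\mathbb E\Big[\max_i v_t^\top\alpha_i-v_t^\top\alpha_{a_t}\Big].$$

The *greedy policy* for $\theta\in\mathbb R^{Kp}$ pulls an arm maximizing $v^\top\theta_i$, with ties broken uniformly at random. For a policy $\pi$, let $\Sigma(\pi)=\mathbb E_\pi[z\tilde v^\top]$ be its first-stage matrix. Write $\Sigma^*$ for the first-stage matrix of the oracle policy, which is greedy for $\alpha$.

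Since 2SLS is invariant under invertible linear transformations of the instruments, we normalize $\mathbb E[zz^\top]=I$ by Gram–Schmidt. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\phi_{\min}$ for the least singular value. Define

$$A_t=\sum_{s\le t}z_s\tilde v_s^\top,\qquad G_t=\sum_{s\le t}z_s\varepsilon_s,\qquad W_t=\Big(\frac1t\sum_{s\le t}z_sz_s^\top\Big)^{-1}.$$

The joint-2SLS estimate of LLZ satisfies

$$\hat\alpha_t-\alpha=\arg\min_u\,(G_t-A_tu)^\top W_t(G_t-A_tu).\tag{1}$$

## 3 First-stage Cancellation: An Example

Let $K=2$, $p=1$ and $\Delta=\alpha_1-\alpha_2>0$. Put $\sigma_t=1$ if the better arm is pulled in period $t$, and $\sigma_t=-1$ otherwise. Then

$$R_t=\tfrac12(\alpha_1+\alpha_2)v_t+\tfrac12\Delta\sigma_t|v_t|+\varepsilon_t .$$

Let $N_t=\sum_{s\le t}\sigma_s$, $B_t=\sum_{s\le t}z_sv_s^\top$ and $M_t=\sum_{s\le t}\sigma_sz_s|v_s|$. Partialling out the first regressor replaces $W_t$ by

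$$H_t=W_t-W_tB_t(B_t^\top W_tB_t)^{-1}B_t^\top W_t .\tag{2}$$

The estimated gap is $\Delta+2M_t^\top H_tG_t/(M_t^\top H_tM_t)$. For a greedy agent, therefore, $\sigma_{t+1}$ is the sign of

$$F_t=\Delta^2M_t^\top H_tM_t+2\Delta M_t^\top H_tG_t .\tag{3}$$

Let $b=\mathbb E[zv]$ and $\mu=\mathbb E[z|v|]$. These vectors are linearly independent when $\Sigma^*$ has full rank. Let $H$ and $\Pi$ be the orthogonal projections onto $b^\perp$ and $\{b,\mu\}^\perp$, and put $e=H\mu/|H\mu|$. The instrument $e^\top z$ identifies the gap, while $\Pi z$ collects the $q-2$ irrelevant combinations. Define

$$x_t=e^\top(G_t+\Delta M_t),\qquad \xi_t=(HG_t,\Pi M_t),\qquad Q(g,h)=|g|^2-|\Pi g+\Delta h|^2 .\tag{4}$$

Replacing $H_t$ by its limit $H$ turns (3) into $x_t^2-Q(\xi_t)$.

This suggests the following picture, which Theorem 1 makes precise. The process $\xi_t$ is a martingale, and $x_t$ has drift $\nu\sigma_t$, where $\nu=\Delta|H\mu|>0$. When $Q>0$, the drift is downward on $(-\sqrt Q,\sqrt Q)$ and upward outside this interval. Hence $x_t$ can be held at the lower endpoint. The agent then errs half of the time, and the first stage $M_t/t$ tends to zero. She is released when $\xi_t$ leaves the cone $\{Q>0\}$. The irrelevant instruments matter because they change the shape of this cone.

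## 4 IV-Greedy with Placebo Instruments

### 4.1 Structure

Fix an integer $n\ge0$ and an initial estimate $\hat\alpha_0$. In each period $t\geq1$:

1. Observe $(v_t,z_t)$, follow the greedy policy for $\hat\alpha_{t-1}$, and collect $R_t$.
2. If $t\le n$, keep $\hat\alpha_t=\hat\alpha_0$.
3. If $t>n$, compute the joint-2SLS estimate. If it is undefined or not unique, set $\hat\alpha_t=0$.

This is IV-Greedy with a second phase of fixed length $n$. Its first phase enters only through $\hat\alpha_0$, and our upper bounds are uniform in $\hat\alpha_0$. Taking $n=0$ and $\hat\alpha_0=0$ removes the burn-in altogether.

The algorithm *uses $m$ placebos* if $z_t=(z_t^\circ,w_t)$, where $w_t\sim\mathcal N(0,I_m)$ is independent of everything else. We call $z_t^\circ$ the genuine instruments.

### 4.2 The Role of the Placebos

Each placebo adds $(\sum_s w_{sj}(R_s-\tilde v_s^\top\theta))^2$ to the 2SLS criterion, up to a small error in the weights. On average, this is the OLS criterion. The added terms have order $mt$, whereas the genuine terms have order $t^2$ in every direction with a strong first stage. Placebos thus make the agent fall back on OLS in the directions that she has cancelled, and they are negligible elsewhere.

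In the example, cancellation requires that both arms be pulled equally often at every covariate value. The data then resemble a randomized experiment, so OLS estimates the gap correctly just when 2SLS cannot. Theorem 2 rests on a general version of this observation.

## 5 Theoretical Results

**Assumption 1.** The triples $(v_t,z_t,\varepsilon_t)$ are i.i.d. with finite moments of all orders, and $v_t\ne0$ almost surely. Moreover:

(i) $\mathbb E[z\varepsilon]=0$, $\mathbb E[zz^\top]$ is nonsingular, and $\Sigma^*$ has rank $Kp$.

(ii) For some $C$, $\mathbb E\big[|v|\,\mathbb I(|v^\top(\alpha_i-\alpha_j)|\le c|v|)\big]\le Cc$ for all $c>0$ and $i\ne j$.

(iii) $\varepsilon=\varepsilon^\circ+\eta$, where $\eta\sim\mathcal N(0,\varsigma^2)$ is independent of $(v,z,\varepsilon^\circ)$ and $\varsigma>0$.

Assumption 1 is maintained throughout. Apart from (iii), it is implied by the assumption of LLZ. Condition (iii) holds in their example and in their simulations.

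### 5.1 Regret Analysis

Return to Section 3. Let $\mathcal B$ be a Brownian motion on $b^\perp\times\{b,\mu\}^\perp$ whose two components are independent, with covariances $\mathbb E[\varepsilon^2Hzz^\top H]$ and $\mathbb E[v^2\Pi zz^\top\Pi]$. Both are nonsingular on their respective spaces.

If $q=2$, put $\kappa=1/2$. If $q\ge3$, choose coordinates in $\mathbb R^{2q-3}$ that make $\mathcal B$ standard. Let $\lambda_1$ be the first Dirichlet eigenvalue of the part of the unit sphere where $Q>0$, and define $\kappa>0$ by

$$2\kappa(2\kappa+2q-5)=\lambda_1 .$$

**Theorem 1.** *Let $K=2$ and $p=1$.*

*(i) The probability that a wrong arm is pulled after period $T$ is $T^{-\kappa+o(1)}$. In particular, $\hat\alpha_t\to\alpha$ almost surely.*

*(ii) If $\kappa\le1$, then $\mathsf{Regret}(T)=T^{1-\kappa+o(1)}$. If $\kappa>1$, regret is bounded.*

*(iii) The sign of $\kappa-1$ is the sign of*

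$$\Delta^2\,\mathbb E\big[v^2|\Pi z|^2\big]-\mathbb E\big[\varepsilon^2(e^\top z)^2\big].$$

*(iv) If $q\ge3$ and the law of $(v,z,\varepsilon)$ is fixed, then $\kappa<1/2$ for all sufficiently small $\Delta$.*

With two genuine instruments and $m$ placebos, $\Pi z$ is the placebo vector. This gives a sharp threshold.

**Corollary 1.** *In that case, let*

$$m^*=\frac{\mathbb E[\varepsilon^2(e^\top z)^2]}{\Delta^2\,\mathbb E[v^2]} .$$

*Regret is $T^{1/2+o(1)}$ if $m=0$, grows polynomially if $m<m^*$, and is bounded if $m>m^*$.*

For instance, let $v=\pm1$ with equal probabilities. Let the genuine instruments be a constant and a centered variable correlated with $v$. Then $e^\top z=1$ and $m^*=\operatorname{Var}(\varepsilon)/\Delta^2$, whatever the correlation between $v$ and $\varepsilon$.

We now allow any $p$, under the covariate diversity condition of Bastani, Bayati and Khosravi (2021).

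**Assumption 2.** $K=2$, and there is $\lambda_0>0$ such that $\mathbb E[vv^\top\mathbb I(v^\top u>0)]\succeq\lambda_0I$ for all $u\ne0$.

Fix a *core*, meaning an initial segment of the genuine instruments whose rows of $\Sigma^*$ have least singular value $\phi>0$. Choose $r>0$ so that the core rows of $\Sigma(\pi)-\Sigma^*$ have norm at most $\phi/4$ whenever $\pi$ is greedy for a vector within distance $r$ of $\alpha$. This is possible by dominated convergence. Appending instruments does not change $r$. Define

$$\beta=\inf_{\chi}\ \sup_{\pi\text{ greedy}}\big|\mathbb E_\pi[(\varepsilon-\chi^\top z^\circ)\tilde v]\big| .$$

**Theorem 2.** *Suppose that Assumption 2 holds and $\beta<\lambda_0r/2$. Then $\mathsf{Regret}(T)=O(\log T)$ in each of the following cases.*

*(i) The number of placebos is fixed and sufficiently large.*

*(ii) The estimate in period $t$ uses the first $\lceil t^{1/10}\rceil$ columns of an infinite array of placebos.*

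The condition on $\beta$ does not require weak endogeneity. We have $\beta=0$ whenever $\mathbb E[\varepsilon\mid v]$ is a linear combination of the entries of $\mathbb E[z^\circ\mid v]$. This covers the textbook case in which $v$, $\varepsilon$ and some of the instruments are centered and jointly normal, with a first stage of rank $p$. We also have $\beta=0$ whenever $p=1$, because $b$ and $\mu$ are linearly independent.

More generally, suppose the genuine instruments are the first terms of a sequence of valid instruments that is *complete*, in the spirit of Newey and Powell (2003): no nonzero square-integrable function of $v$ is orthogonal to all of them. Their conditional means given $v$ then span a dense subspace, so $\beta\to0$ as terms are added. With enough terms, Theorem 2 applies to every form of endogeneity.

Assumption 2 cannot be dropped. It fails when the covariates are bounded and include an intercept, which is a special case of part (ii) below.

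**Proposition 1.** *Let $K=2$, and use a fixed number $m\ge2p$ of placebos.*

*(i) Almost surely, both arms are pulled infinitely often.*

*(ii) If $u^\top v\ge c_0|v|$ almost surely for a unit vector $u$ and some $c_0>0$, then $\mathsf{Regret}(T)\ge T^{1/2-o(1)}$.*

Part (i) distinguishes joint-2SLS from OLS. The estimate for an idle arm keeps moving, because $G_t$ includes the noise from the other arm's periods. Its error behaves like a random walk and eventually makes the arm attractive. This rules out the permanent abandonment on which the proof of LLZ's Proposition 2 relies. Part (ii) shows that a burn-in is nevertheless valuable in such models.

### 5.2 Statistical Inference

**Theorem 3.** *Let $K$ and $p$ be arbitrary, and use a fixed number $m\ge Kp$ of placebos. Then $\hat\alpha_t\to\alpha$ almost surely on the event*

$$\liminf_{t\to\infty}\ \phi_{\min}\Big(\frac1t\sum_{s\le t}\tilde v_s\tilde v_s^\top\Big)>0 .\tag{5}$$

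*Under Assumption 2, this event has probability one, $\mathsf{Regret}(T)=O(T^{1-c})$ for some $c>0$, and*

$$\sqrt T(\hat\alpha_T-\alpha)\rightsquigarrow\mathcal N\big(0,\ \Xi\,\mathbb E[\varepsilon^2zz^\top]\,\Xi^\top\big),\qquad \Xi=(\Sigma^{*\top}\Sigma^*)^{-1}\Sigma^{*\top}.$$

The placebo rows of $\Sigma^*$ vanish. The limit law is therefore that of 2SLS without placebos on data generated by the oracle.

The proof uses a change of measure. Over periods $t$ to $Lt$, a placebo cannot be reliably distinguished from an instrument of strength $t^{-1/2}$. We construct such an instrument that is valid and has a positive semidefinite first stage under every policy, so that no cancellation is possible. With probability bounded away from zero, the placebo behaves like this instrument long enough for the genuine first stage to recover.

## 6 Conclusions

A greedy agent can sustain weak identification through her own actions. In the scalar model this ends almost surely, but its duration has a power-law tail that can dominate regret. Irrelevant instruments change that tail, and enough of them can replace a horizon-dependent burn-in.

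Three questions remain open. We do not determine whether regret is bounded at $\kappa=1$. We have no exact exponent for $p\ge2$. Without Assumption 2, we do not know when (5) holds almost surely.

# Appendix

## A Preliminary Results

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\mathcal F_t$ be the history through period $t$, and let $\pi_t$ be the policy used in period $t$.

Let $Y_t$ be the martingale obtained by conditionally centering the terms of $\sum_{s\le t}z_s(z_s^\top,\tilde v_s^\top,\varepsilon_s)$. Its increments have bounded conditional moments of all orders. Fix $\epsilon\in(0,0.01]$, and call period $s$ *regular* if

$$|Y_s-Y_j|\le s^\epsilon\sqrt{s-j}\qquad\text{for all }0\le j<s .$$

Burkholder's inequality and a union bound give, for every $k$,

$$\Pr(\text{some period }s\ge t\text{ is irregular})=O(t^{-k}).\tag{A.1}$$

For large regular $s$, we have $W_s=I+o(1)$. If $A_s$ has full column rank, then $A_s(\hat\alpha_s-\alpha)$ is a $W_s$-orthogonal projection of $G_s$. Hence

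$$|A_s(\hat\alpha_s-\alpha)|\le2|G_s| .\tag{A.2}$$

Let $\tau$ be the first time, beyond a large constant, from which all periods $s$ are regular and satisfy $\phi_{\min}(A_s)\ge\phi s/3$.

**Lemma 1.** *There is an integer $L_0$, unaffected by instruments outside the core, with the following property for large $t$. If all periods from $t$ on are regular and $|\hat\alpha_s-\alpha|\le r$ for $t\le s\le L_0t$, then $\tau\le L_0t$. Moreover,*

$$\mathsf{Regret}(T)\le C\log T+C\sum_{s=0}^{T}\Pr(\tau>s).\tag{A.3}$$

*Proof.* Let $s\ge L_0t$, and suppose the estimates in periods $t,\dots,s-1$ are within $r$ of $\alpha$. By regularity, $A_s/s=s^{-1}\sum_{j\le s}\Sigma(\pi_j)+o(1)$. Its core rows are within $\phi/4+C/L_0+o(1)$ of those of $\Sigma^*$. For large $L_0$, this gives $\phi_{\min}(A_s)\ge\phi s/3$. Then (A.2) gives $|\hat\alpha_s-\alpha|\le6|G_s|/(\phi s)\le r$, and induction proves the first claim.

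If arm $j$ is pulled in period $s+1$ while arm $i$ is optimal, then $0\le v_{s+1}^\top(\alpha_i-\alpha_j)\le2|v_{s+1}||\hat\alpha_s-\alpha|$. By Assumption 1(ii), the conditional regret is at most $C\min\{1,|\hat\alpha_s-\alpha|^2\}$. Since $\mathbb E|G_s|^2=O(s)$, (A.3) follows. ∎

For an integer $L\ge2$, a *block* is an interval $[t,Lt]$. In each application below we specify an event $\mathcal D_t\in\mathcal F_{Lt}$ on which the block *fails*.

**Lemma 2.** *Let $V_t$ be adapted and bounded away from zero, with $\sup_t\mathbb EV_t<\infty$. Suppose that, for some $\gamma>0$ and all large $t$,*

$$\mathbb E[V_{Lt}\mathbb I(\mathcal D_t)\mid\mathcal F_t]\le L^{-\gamma}V_t .$$

*Then the probability that all consecutive blocks from $\lceil T^\epsilon\rceil$ up to $T$ fail is $O(T^{-\gamma(1-\epsilon)})$.*

*Proof.* Iterate the inequality over the $(1-\epsilon)\log_LT+O(1)$ blocks. ∎

The next lemma collects known results. For (i), see DeBlassie (1987), Bañuelos and Smits (1997), and Denisov and Wachtel (2015). For (ii), see Lawler and Limic (2010, Section 5.1).

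**Lemma 3.** *(i) Let $\mathcal C\subset\mathbb R^k$ be an open connected cone whose spherical cross-section has smooth nonempty boundary and first Dirichlet eigenvalue $\lambda_1$. Define its exponent $\kappa>0$ by $2\kappa(2\kappa+k-2)=\lambda_1$. For a half-line, put $\kappa=1/2$. The exit time $\zeta$ of a standard Brownian motion $\mathcal B$ started at $y\in\mathcal C$ satisfies*

$$\Pr\nolimits_y(\zeta>u)\le C(|y|^2/u)^\kappa .$$

*For compact $\mathcal K\subset\mathcal C$, nonempty open $O\subset\mathcal C$ and all large $u$,*

$$\inf_{y\in\mathcal K}\Pr\nolimits_y(\zeta>u,\ \mathcal B_u/\sqrt u\in O)\ge cu^{-\kappa}.$$

*(ii) A centered random walk with finite positive variance, started at $x$, keeps its sign for $j$ steps with probability at most $C(1+|x|)/\sqrt j$.*

## B Proof of Theorem 1

In a tie, $\sigma_{s+1}$ is a fair coin independent of the next observation. We include that coin in $\mathcal F_s$, so the signs are predictable. Both $\xi_s$ and $x_s-\nu N_s$ are linear functions of $Y_s$, and

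$$F_s=x_s^2-Q(\xi_s)+O\big(|H_s-H|\,(N_s^2+|Y_s|^2)\big).\tag{B.1}$$

In regular periods, $|H_s-H|=O(s^{\epsilon-1/2})$.

We use the following invariance principle. The increment of $\xi$ is $(Hz_s\varepsilon_s,\sigma_s\Pi z_s|v_s|)$. Its conditional covariance equals that of $\mathcal B_1$ plus $\sigma_s$ times a fixed matrix. On a block with $|N_t|\le t^{0.6}$, define $\xi'$ like $\xi$, but with alternating signs after $|N|$ first exceeds $t^{0.6}$. The accumulated covariance of $\xi'$ differs from that of $\mathcal B$ by $O(t^{0.6})$. The martingale functional central limit theorem (Ethier and Kurtz 1986, Theorem 7.1.4) gives

$$t^{-1/2}(\xi'_{\lfloor tu\rfloor}-\xi_t)_{1\le u\le L}\rightsquigarrow(\mathcal B_{u-1})_{1\le u\le L}\tag{B.2}$$

conditionally on any sequence of such histories.

### B.1 Upper bound for $q\ge3$

For any $q$, (B.1) shows that $\sigma_{s+1}=1$ whenever $s$ is large and regular and $|N_s|\ge s^{0.55}$. Suppose all periods from $t_0/2$ on are regular and a mistake occurs after $T$. If $N_s\ge s^{0.55}$ for some $s\in[t_0,T]$, this inequality would persist and exclude all later mistakes. Below $-s^{0.55}$, the count $N_s$ rises by one per period. Hence

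$$|N_s|\le2s^{0.55}\qquad(t_0\le s\le T).\tag{B.3}$$

We also have

$$Q(\xi_s)\ge-s^{0.9}\qquad(t_0\le s\le T/2).\tag{B.4}$$

Indeed, over the next $5s^{0.55}$ periods, $Q(\xi)$ changes by $O(s^{0.8})$ and the error in (B.1) is $O(s^{0.61})$. If (B.4) failed, all these signs would be positive, contradicting (B.3).

Now let $q\ge3$. The form $Q$ has signature $(q-1,q-2)$, so $\{Q>0\}$ is connected and has a smooth cross-section. From any boundary point, $\mathcal B$ enters $\{Q<0\}$ immediately. The upper bound in Lemma 3(i) therefore also applies to the closed cone.

Say that a block fails if the inequalities in (B.3) and (B.4) hold throughout it. Put $V_t=(1+|\xi_t|^2/t)^\kappa$. The constants in the next two cases do not depend on $L$.

If $|\xi_t|^2\ge Lt$, Burkholder's inequality gives

$$\mathbb E[V_{Lt}\mid\mathcal F_t]\le C\big(1+|\xi_t|^2/(Lt)\big)^\kappa\le CL^{-\kappa}V_t .$$

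If $|\xi_t|^2\le Lt$, the rescaled starting point lies in a compact set. By (B.2), the portmanteau theorem and Lemma 3, the conditional probability of failure is at most $CL^{-\kappa}V_t$ for large $t$. All conditional moments of $V_{Lt}$ are bounded. For any $\theta\in(0,1)$, Hölder's inequality then gives

$$\mathbb E[V_{Lt}\mathbb I(\mathcal D_t)\mid\mathcal F_t]\le C_\theta L^{-\theta\kappa}V_t .$$

For large $L$, Lemma 2 thus applies with any prescribed $\gamma<\kappa$. Take $t_0=\lceil T^\epsilon\rceil$, use (A.1), and let $\epsilon\downarrow0$. A mistake after $T$ has probability at most $T^{-\kappa+o(1)}$.

### B.2 Upper bound for $q=2$

Here $Q$ is never negative, so we must examine the periods in which $\xi$ is close to zero. Put $t_0=\lceil T^{20\epsilon}\rceil$ and $k=\lceil T^{5\epsilon}\rceil$. By (A.1) and (B.3), it suffices to bound the probability of the event $\mathcal E$ that every $s\in[t_0,T]$ is regular and satisfies (B.3).

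Let $h_s$ be the vector orthogonal to $B_s$ with $e^\top h_s=1$. Then $H_s$ is a positive multiple of $h_sh_s^\top$. Put

$$\gamma_s=h_s^\top G_s,\qquad \ell_s=\Delta h_s^\top M_s,\qquad g_s=e^\top z_s\varepsilon_s,\qquad f_s=\Delta e^\top z_s|v_s| .$$

Thus $\mathbb Eg_s=0$ and $\mathbb Ef_s=\nu$. By (3), $\sigma_{s+1}$ is the sign of $\ell_s(\ell_s+2\gamma_s)$. It is positive if $|\ell_s|>2|\gamma_s|$ or $\ell_s\gamma_s>0$.

On $\mathcal E$, we have $h_s-e=O(s^{\epsilon-1/2})$ and $h_s-h_{s-1}=O(s^{\epsilon-1})$. Hence $\gamma_s=e^\top G_s+O(T^{2\epsilon})$, and

$$\gamma_s-\gamma_{s-1}=g_s+O(t_0^{-0.4}),\qquad \ell_s-\ell_{s-1}=\sigma_sf_s+O(t_0^{-0.4}).\tag{B.5}$$

Over $O(k)$ periods, these errors sum to $o(1)$.

Start a *trial* at a time $s_0\in[2t_0,T/2]$ at which the walk $e^\top G$ changes sign. On $\mathcal E$, we have $|\gamma_{s_0}|\le\sqrt k$. Write $\gamma^\circ_s=\gamma_{s_0}+\sum_{s_0<j\le s}g_j$. The trial succeeds if the requirements of the following three stages are met.

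**Stage 1.** Let $s_1=s_0+2k$, and let $U$ be the maximum of zero and the quantities

$$2\Big|\sum_{i=s_1-j+1}^{s_1}g_i\Big|+2|f_{s_1-j+1}|-\sum_{i=s_1-j+1}^{s_1}f_i,\qquad1\le j\le k .$$

Require $U\le C_1$ and $|\gamma^\circ_{s_1}|\le1$, where $C_1$ is a large constant.

By the strong law, $U$ is tight uniformly in $k$. Condition on the covariates, instruments and noise components of this stage, except the $\eta$'s of its first $k$ periods. This determines $U$ and leaves $\gamma^\circ_{s_1}$ normal. With probability at least $1/2$, we have $U\le C_1$, the conditional mean is $O(\sqrt k)$, and the conditional variance has order $k$. The requirement therefore has probability at least $c/\sqrt k$.

On $\mathcal E$, the requirement implies $\ell_{s_1}\ge-C_1-3$. To see this, let $s_1-j$ be the last period up to $s_1$ with $\ell\ge-2|\gamma|$. Such a period exists in $[s_1/2,s_1]$, since otherwise $N$ would grow linearly. The case $j=0$ is immediate. If $j\ge1$, all subsequent signs except possibly the first are positive, so

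$$0>\ell_{s_1}+2|\gamma_{s_1}|\ge\sum f_i-2|f_{s_1-j+1}|-2\Big|\sum g_i\Big|-O(jt_0^{-0.4}),$$

with sums over the last $j$ periods. By regularity, the right side is positive if $j>k$. Hence $j\le k$, and the claim follows from $U\le C_1$.

**Stage 2.** In each of the next $k_0$ periods, require that:

- $f_s\in[c_1,1/c_1]$;
- $\gamma^\circ_s\in[1,2]$ if $\ell_s\ge0$, and $\gamma^\circ_s\in[-2,-1]$ otherwise;
- any tie-breaking coin shows $+1$.

We have $\mathbb Ef_s>0$, the variable $\ell_s$ does not involve $\eta_s$, and $\eta_s$ is normal. For small $c_1$, each period's requirement therefore has conditional probability bounded below. On $\mathcal E$, each such period is followed by a positive sign. For a sufficiently large constant $k_0$, the stage ends with $\ell-2|\gamma|\ge C_1+1$.

**Stage 3.** For every $j\le k$, require $\sum f_i-2|\sum g_i|\ge\nu j/2-C_1$, with sums over the first $j$ periods of the stage. By the strong law, this has probability at least $1/2$ for large $C_1$. On $\mathcal E$, all signs in this stage are then positive, and it ends with $\ell-2|\gamma|\ge\nu k/2$.

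After a success, regularity and (B.5) allow $\ell-2|\gamma|$ to fall by only $O(T^{2\epsilon})$. All signs up to $T$ are then positive, contradicting (B.3). Thus no trial succeeds on $\mathcal E$.

Start the first trial at the first sign change after $2t_0$, and each later trial at the first sign change after the preceding trial ends. The probability that $\mathcal E$ holds and $k$ trials start by $T/2$ is at most $(1-c/\sqrt k)^k$. If fewer start, one of the first $k$ waiting times exceeds $T/(4k)$. On $\mathcal E$, each wait begins with $|e^\top G|\le CT^{11\epsilon}$. Lemma 3(ii) gives

$$\Pr(\mathcal E)\le e^{-c\sqrt k}+CkT^{11\epsilon}\sqrt{k/T}=O(T^{-1/2+19\epsilon}).$$

Since $\epsilon$ is arbitrary, this is the required bound.

### B.3 Lower bound

Let $q\ge2$, and fix a small closed ball $\mathcal K\subset\{Q>0\}$ centered at $(-e,0)$. Define

$$\mathcal S_t=\big\{\xi_t/\sqrt t\in\mathcal K,\quad |Y_t|\le t^{0.52},\quad N_t\ge-t^{0.55},\quad x_t\le0\big\}.$$

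On $\mathcal S_t$, we have $N_t=o(t)$, so about half of the first $t$ pulls are wrong.

Fix a large $L$ and a history in $\mathcal S_t$. With conditional probability $1-o(1)$,

$$|Y_s-Y_j|\le t^{0.01}\sqrt{s-j}\qquad(t\le j<s\le Lt).\tag{B.6}$$

Assume (B.6). Then $|Y_s|\le(Lt)^{0.52}$ throughout the block. By (B.1), the next sign is positive whenever $N_s\le-t^{0.55}$, so $N_s\ge-t^{0.55}-1$.

Fix $\rho>0$. As long as $Q(\xi_s)\ge4\rho^2t$, (B.1) gives $\sigma_{s+1}=-1$ whenever $|x_s|\le\rho\sqrt t$. A single step of $x$ has size $O(t^{0.01})$. Over $j$ consecutive negative signs, its change is at most $-\nu j+Ct^{0.01}\sqrt j\le Ct^{0.02}$. Consequently $x$ cannot leave the band $[-\rho\sqrt t,\rho\sqrt t]$ through the top. After at most $t^{0.6}$ periods, it stays below $-\rho\sqrt t+Ct^{0.02}$. In particular, $|N_s|\le2t^{0.55}$ and $\xi=\xi'$ until $Q(\xi_s)$ first falls below $4\rho^2t$.

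Thus $\mathcal S_{Lt}$ holds if (B.6) holds, $Q(\xi')>4\rho^2t$ throughout the block, and $\xi'_{Lt}/\sqrt{Lt}$ is interior to $\mathcal K$. Apply (B.2) along any sequence of histories with convergent rescaled starting points, let $\rho\downarrow0$, and use Lemma 3. For all large $t$,

$$\Pr(\mathcal S_{Lt}\mid\mathcal F_t)\ge cL^{-\kappa}\quad\text{on }\mathcal S_t,\tag{B.7}$$

with $c$ independent of $L$.

It remains to show that $\Pr(\mathcal S_t)>0$ for large $t$. With positive probability, $z_1,\dots,z_q$ span $\mathbb R^q$ and the first $q$ covariates and instruments are bounded by a fixed constant. By Assumption 1(iii), we can also have $|G_q+\sqrt t\,e|\le1$ with positive probability. Given this event, (B.6) holds on $[q,t]$ with probability $1-o(1)$.

Up to period $t^{0.3}$, we then have $x_s=-\sqrt t+O(t^{0.3})$, whatever the signs. Afterward $|H_s-H|=O(t^{-0.14})$, because $H_s$ does not involve the noise. The error in (B.1) is $o(t)$ while $|N_s|\le2t^{0.55}$, so the preceding argument applies on $[t^{0.3},t]$. Brownian motion started at $(-e,0)$ stays inside $\mathcal K$ for unit time with positive probability. Hence $\Pr(\mathcal S_t)>0$.

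Iterate (B.7) from one fixed large $t$, and then let $L$ be large. This gives the lower bounds $T^{-\kappa-o(1)}$ for the probability of a late mistake and $T^{1-\kappa-o(1)}$ for the expected number of mistakes. Since

$$\mathsf{Regret}(T)=\Delta\,\mathbb E|v|\sum_{t\le T}\Pr(\sigma_t=-1),$$

the rates in (i) and (ii) follow. After the last mistake, $A_t/t\to\Sigma^*$, so (A.2) gives consistency.

### B.4 Properties of the exponent

Let $D=\mathbb EQ(\mathcal B_1)=\mathbb E[\varepsilon^2(e^\top z)^2]-\Delta^2\mathbb E[v^2|\Pi z|^2]$, with $\mathcal B_0=0$. If $q=2$, then $D>0$ and $\kappa<1$, as claimed.

Otherwise, work in standardized coordinates of dimension $k=2q-3$. The Laplacian of $Q$ is $2D$, so its spherical Laplacian is $2D-2kQ$. Let $\varphi>0$ be the first eigenfunction of the cross-section. Both $Q$ and $\varphi$ vanish on the boundary, and Green's identity gives

$$(2k-\lambda_1)\int Q\varphi=2D\int\varphi .$$

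Since $\lambda_1=2k$ corresponds to $\kappa=1$, this proves (iii).

For (iv), write $Q=(e^\top g)^2-2\Delta h^\top\Pi g-\Delta^2|h|^2$. For small $\Delta$, the cone $\{Q>0\}$ contains any given compact subset of

$$\mathcal C_0=\{e^\top g\ne0\}\cup\{h^\top\Pi g<0\}.$$

The cross-section of $\mathcal C_0$ is connected and contains two opposite open hemispheres. A first eigenfunction of a connected domain is strictly positive, so its first eigenvalue is strictly below that of a hemisphere. A compactly supported test function gives the same strict inequality for $\{Q>0\}$ when $\Delta$ is small. A hemisphere has exponent $1/2$, which proves (iv). ∎

## C Proof of Theorem 2

Let $y_s=(\varepsilon_s,\tilde v_s^\top)^\top$ and $G^\circ_s=\sum_{j\le s}z_j^\circ\varepsilon_j$. Define

$$J_s=\sum_{j\le s}w_jy_j^\top,\qquad E_s=\frac{J_s^\top J_s}m-\sum_{j\le s}\mathbb E[y_jy_j^\top\mid\mathcal F_{j-1}],\qquad\Psi_s=\frac{|E_s|}s+\frac{|G_s^\circ|^2}{ms}.$$

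**Step 1: small $\Psi_s$ implies an accurate estimate.** Let $s$ be large and regular, with $\Psi_s\le\rho<\lambda_0$. By Assumption 2, $\mathbb E_\pi[\tilde v\tilde v^\top]\succeq\lambda_0I$ for every greedy $\pi$. The placebo rows of $A_s$ therefore have full column rank.

Put $u=\hat\alpha_s-\alpha$ and $\bar b=s^{-1}\sum_{j\le s}\mathbb E_{\pi_j}[\varepsilon\tilde v]$. The placebo rows of $G_s-A_su$ equal $J_s(1,-u^\top)^\top$. Hence

$$\frac{|G_s-A_su|^2}{ms}\ge\mathbb E\varepsilon^2-2\bar b^\top u+\lambda_0|u|^2-\rho(1+|u|^2).$$

By the minimizing property (1), the left side is at most $(1+o(1))|G_s|^2/(ms)\le\mathbb E\varepsilon^2+\rho+o(1)$. Thus

$$(\lambda_0-\rho)|u|^2\le2\bar b^\top u+2\rho+o(1).$$

In particular, $u$ is bounded. By (A.2) and regularity, $s^{-1}\sum_{j\le s}\Sigma(\pi_j)u=o(1)$. Choosing $\chi$ that nearly attains the infimum defining $\beta$, we obtain $\bar b^\top u\le(\beta+\rho)|u|+o(1)$. Therefore

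$$(\lambda_0-\rho)|u|^2\le2(\beta+\rho)|u|+3\rho .$$

Because $2\beta/\lambda_0<r$, we can fix $\rho$, independently of $m$, so that this implies $|u|\le r$.

**Step 2: a fixed number of placebos.** The process $E_s$ is a martingale with increments

$$\frac{J_{s-1}^\top w_sy_s^\top+y_sw_s^\top J_{s-1}}m+\frac{|w_s|^2}my_sy_s^\top-\mathbb E[y_sy_s^\top\mid\mathcal F_{s-1}].\tag{C.1}$$

Their conditional $L^k$ norms are at most $C_k(1+|J_{s-1}|/m)$, uniformly in $m$. On a block, $\mathbb E[|J_s|^2\mid\mathcal F_t]\le CmLt(1+\Psi_t)$. Apply Doob's inequality to $E$ in $L^2$ and to $G^\circ$ in $L^4$. For $t\ge m$, this gives a variable $Z\ge0$ with

$$\Psi_s\le\frac{2t}s\Psi_t+Z\quad(t\le s\le Lt),\qquad\mathbb E[Z^2\mid\mathcal F_t]\le\frac{C_L(1+\Psi_t)}m .$$

Fix $L\ge\max\{L_0,256\}$. Say that a block fails if $\Psi_s>\rho$ somewhere in it, and put $V_t=(\Psi_t+\rho/(4L))^2$.

If $\Psi_t\ge\rho/4$, then $\mathbb E[Z^2\mid\mathcal F_t]\le(\Psi_t/L)^2$ for large $m$. Minkowski's inequality gives $\mathbb E[V_{Lt}\mid\mathcal F_t]\le16L^{-2}V_t$.

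If $\Psi_t<\rho/4$, failure implies $Z>\rho/2$, and hence $V_{Lt}\le9Z^2$. For large $m$, we again get $\mathbb E[V_{Lt}\mathbb I(\mathcal D_t)\mid\mathcal F_t]\le16L^{-2}V_t$.

Lemma 2 now applies with $\gamma=3/2$. Step 1, Lemma 1 and (A.1) give $\Pr(\tau>T)=O(T^{-1.4})$. Part (i) follows from (A.3).

**Step 3: a growing number of placebos.** Let the history include all columns of the array, and use $m=\lceil s^{0.1}\rceil$ in period $s$. Now call $s$ regular if each entry of $Y_s$ for the instruments in use is at most $s^{0.51}$ in absolute value. Then (A.1) still holds. With $\bar\Sigma_s=s^{-1}\sum_{j\le s}\Sigma(\pi_j)$, regular periods satisfy

$$|W_s-I|=O(s^{-0.39}),\qquad|A_s-s\bar\Sigma_s|+|G_s|=O(s^{0.56}).\tag{C.2}$$

These bounds suffice for Step 1 and for the first claim of Lemma 1.

Apply Burkholder's inequality to (C.1) over $[0,s]$, with this value of $m$ held fixed. Since $\||J_j|\|_{L^k}\le C_k\sqrt{mj}$, we get $\|\Psi_s\|_{L^k}=O(m^{-1/2})$ for every $k$. Thus $\Pr(\Psi_s>\rho)$, and hence $\Pr(\tau>s)$, decays faster than every power of $s$.

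The placebo rows of $\bar\Sigma_s$ vanish, so (C.2) gives $|A_s^\top W_sG_s|\le Cs|G^\circ_s|+Cs^{1.17}$. For $s\ge\tau$, it follows that

$$|\hat\alpha_s-\alpha|\le C|G_s^\circ|/s+Cs^{-0.83}.$$

Summing squared errors as in Lemma 1 proves (ii). ∎

## D Proof of Theorem 3

Let $S_s=\sum_{j\le s}\mathbb E_{\pi_j}[\tilde v\tilde v^\top]$. Fix $\lambda\in(0,1)$, and call period $s$ *balanced* if $S_s\succeq\lambda sI$. Choose an integer $L_1\ge\max\{4,(1+\mathbb E|v|^2)/\lambda\}$. Then $S_s-S_t\succeq tI$ for balanced $s\ge L_1t$.

Put $L=L_0L_1$. Say that a block fails if all its periods are regular and balanced, but $|\hat\alpha_s-\alpha|>r$ for some $s\in[L_1t,Lt]$.

**Step 1: a change of measure.** Fix $R>0$ and a history with $|Y_t|^2\le Rt$. In this step, $w_s$ denotes the first $Kp$ placebos. Define

$$\psi_s=\tilde v_s\big(1-\varepsilon_s^\circ\eta_s/\varsigma^2\big).$$

Integrating over $\eta_s$ gives

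$$\mathbb E[\psi_s\varepsilon_s\mid\mathcal F_{s-1}]=0,\qquad\mathbb E[\psi_s\tilde v_s^\top\mid\mathcal F_{s-1}]=S_s-S_{s-1}.$$

Let $\Pr'$ be the law under which, during the block, $w_s$ is standard normal noise plus $\Lambda t^{-1/2}\psi_s$. This is well defined because $a_s$ does not depend on $w_s$. Its relative entropy with respect to the original conditional law is at most $C\Lambda^2L$.

Under $\Pr'$, the process $G_s$ remains a martingale. The rows of $A_s-A_t$ belonging to $w$ equal $\Lambda t^{-1/2}(S_s-S_t)$ plus a martingale. For $t\ge\Lambda^2$, both martingales have increment variances bounded independently of $\Lambda$. By Doob's inequality, there is $C_2$ independent of $\Lambda$ such that, with $\Pr'$-probability at least $1/2$,

$$|G_s|\le C_2\sqrt t,\qquad\phi_{\min}(A_s)\ge(\Lambda-C_2)\sqrt t$$

for all balanced $s\in[L_1t,Lt]$. Choose $\Lambda>C_2$ with $2C_2/(\Lambda-C_2)\le r$. By (A.2), the block does not fail on this event.

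For any event $\mathcal A$, relative entropy is at least $\Pr'(\mathcal A)\log(1/\Pr(\mathcal A))-\log2$. Under the original law, the block therefore avoids failure with conditional probability at least some $c_R>0$, uniformly for large $t$.

**Step 2: repeated blocks.** We have

$$\mathbb E\big[|Y_{Lt}|^2/(Lt)\mid\mathcal F_t\big]\le|Y_t|^2/(4t)+C_0 .$$

Take $R=4C_0$ and $V_t=1+c_R|Y_t|^2/(Rt)$. If $|Y_t|^2\le Rt$, then $\mathbb E[V_{Lt}\mathbb I(\mathcal D_t)\mid\mathcal F_t]\le1-c_R/2$. Otherwise,

$$\mathbb E[V_{Lt}\mid\mathcal F_t]\le\frac{1+c_R/2}{1+c_R}V_t .$$

Lemma 2 applies with some $\gamma>0$. By Lemma 1 and (A.1), $\tau$ is almost surely finite on the event that all large periods are balanced. The martingale strong law gives $S_s-\sum_{j\le s}\tilde v_j\tilde v_j^\top=o(s)$. Taking a union over rational $\lambda$ proves consistency on (5).

Under Assumption 2, every period is balanced for $\lambda\le\lambda_0$. Hence $\Pr(\tau>T)=O(T^{-c})$, and (A.3) gives the regret bound. Finally, consistency implies $A_T/T\to\Sigma^*$. Thus $\sqrt T(\hat\alpha_T-\alpha)=\Xi G_T/\sqrt T+o_p(1)$, and the central limit theorem completes the proof. ∎

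## E Proof of Proposition 1

Let $n'$ be the first period after $n$ in which the 2SLS estimate is uniquely defined. For each fixed action sequence, the placebo rows of $A_t$ almost surely have full column rank once the $\tilde v_s$ span $\mathbb R^{2p}$. Likewise, $W_t$ almost surely exists once $t\ge q$ and the genuine instruments span their space. Arms are drawn at random while the estimate is undefined. Hence $n'$ is finite, the estimate remains defined afterward, and $n'$ and the actions through $n'$ are independent of the placebos and the $\eta$'s.

Suppose arm 1 is idle after some period $t\ge n'$, and put $P=\sum_{s\le t}\mathbb I(a_s=1)z_sv_s^\top$. With $H_s$ as in (2), partialling out gives

$$\hat\alpha_{1,s}-\hat\alpha_{2,s}=\alpha_1-\alpha_2+\Theta_sG_s,\qquad\Theta_s=(P^\top H_sP)^{-1}P^\top H_s,\tag{E.1}$$

for as long as the arm stays idle. Now $H_s$ converges to the projection $H$ onto the orthogonal complement of the range of $\mathbb E[zv^\top]$. This projection fixes the placebo coordinates, so $HP$ has full column rank. Therefore $\Theta_s\to\Theta=(P^\top HP)^{-1}P^\top H$.

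**Part (i).** Given $\mathcal F_t$, the right side of (E.1), divided by $\sqrt s$, converges in law to a nondegenerate centered normal vector. The probability that it favors arm 1 at $v_{s+1}$ tends to $1/2$. Thus the conditional probability that arm 1 is never pulled after $t$ is at most $1/2$, for every $t\ge n'$. Lévy's zero–one law shows that permanent abandonment has probability zero. The same holds for arm 2.

**Part (ii).** Arm 1 is not pulled when (E.1) lies in the cone

$$\mathcal C=\{d:\ |d-(u^\top d)u|<-c_0u^\top d\}.$$

Let $\Gamma=uu^\top+\Lambda^2(I-uu^\top)$, and evaluate $P$ at $n'$. With positive probability, the genuine rows of $P$ are bounded by a constant independent of $\Lambda$, and the Gram matrix of its placebo rows lies between $\Gamma$ and $2\Gamma$. Fix such a history, leaving the $\eta$'s unspecified.

The increment covariance of the walk $\Theta G_s$ lies between constant multiples of $\Gamma^{-1}$. In coordinates that standardize this walk, $\mathcal C$ approaches a half-space as $\Lambda\to\infty$, with $-u$ uniformly in its interior. For large $\Lambda$, it therefore contains a circular cone that contains $-u$ and has exponent at most $1/2+\epsilon$. Let $\mathcal K$ be a small closed ball around $-u$ in that cone.

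For large $t$, the $\eta$'s place $G_{n'}$ within distance one of $-\sqrt t\,Pu$ with positive probability. Since $\Theta_sP=\Theta P=I$, conditionally on this event,

$$\sup_{n'\le s\le t}|(\Theta_s-\Theta)G_s|=\sup_{n'\le s\le t}|(\Theta_s-\Theta)(G_s+\sqrt t\,Pu)|=o_p(\sqrt t).$$

By Donsker's theorem, the following state at time $t$ has positive probability: (E.1) has remained in $\mathcal C$ since $n'$, $\Theta G_t/\sqrt t\in\mathcal K$, and $|Y_t|\le t^{0.52}$.

From this state, (B.6) gives $(\Theta_s-\Theta)G_s=O(t^{0.04})$ throughout the next block. Donsker's theorem and Lemma 3 show that the corresponding state at $Lt$ has conditional probability at least $cL^{-1/2-\epsilon}$, with $c$ independent of $L$. Iterating with large $L$, we find that (E.1) remains in $\mathcal C$ through period $T$ with probability at least $cT^{-1/2-2\epsilon}$.

Each such period contributes a fixed positive conditional regret, because Assumption 1 makes arm 1 strictly optimal with positive probability. Integrating over the initial histories and letting $\epsilon\downarrow0$ proves the claim. ∎
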